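\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\T}{\top}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\wt}[1]{\widetilde{#1}}
\newcommand{\nn}[1]{\lVert #1\rVert}
\newcommand{\LS}{\wh{\beta}^{\mathrm{LS}}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\p}{\mathbf{P}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\TV}{TV}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{\bf A Sharp Minimax Bound for Linear Regression with Partially Shuffled Data and Nearly Gaussian Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When an unknown fraction of the responses in a linear regression has been shuffled, the pseudo-likelihood of Slawski, Diao and Ben-David estimates this fraction together with the regression parameter and the noise level at the rate $n^{-1/2}$, provided the errors are exactly Gaussian. We determine what can be achieved if the errors have conditional mean zero and a conditional density within factors $1\pm\eta$ of a Gaussian density. The dimension is fixed, the regression parameter is nonzero, and the fraction of mismatches has a limit in $(0,1)$. For Gaussian design and any fixed $\eta\in(0,1)$, the minimax rate for each of the three parameters is $(\sqrt{\log n}/n)^{R/(1+R)}$, where $R^2$ is the coefficient of determination. If the responses are also marginally Gaussian, we obtain the exact constant for one-sided error probabilities, for fixed $\eta$ as well as for $\eta$ as small as $n^{-1/2+c}$, $c>0$. For bounded design and fixed $\eta$, no polynomial rate is possible: the minimax rate is $\exp\{-(1+o(1))(D/\sigma)\sqrt{2\log n}\}$, where $D$ is the length of the range of the regression function and $\sigma$ is the noise level. The lower bounds hold for the permutation model itself, and hence also for methods that exploit the dependence between records.
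\end{abstract}

\section{Introduction}\label{sec:intro}

If predictors and responses come from two files that were linked without unique identifiers, some responses end up next to the wrong predictors. A common model for the linked file $\{(\x_i,y_i)\}_{i=1}^n$ is
\begin{equation}\label{eq:model}
y_i=\x_{\pi^*(i)}^{\T}\beta^*+\sigma_*\eps_i,\qquad i=1,\ldots,n,
\end{equation}
where $\beta^*\in\R^d$ and $\pi^*$ is an unknown permutation that moves a fraction $\alpha_*$ of the indices. If $\pi^*$ is drawn at random, least squares estimates $(1-\alpha_*)\beta^*$. The attenuation is easily undone when $\alpha_*$ is known, and moment conditions on the errors suffice for this purpose. An analyst who receives only the linked file, however, has to learn $\alpha_*$ from that file.

Slawski, Diao and Ben-David \cite{SDB} propose a way to do so. Assuming Gaussian errors, they describe each row by a two-component mixture and maximize the product of the mixture densities. Their Theorem 1 states that $(\beta^*,\sigma_*^2,\alpha_*)$ is then estimated at the rate $n^{-1/2}$. They remark that their assumption on the permutation can be weakened considerably. In this paper we ask how far their other assumption, normality of the errors given the predictors, can be weakened, by this or any other method. We keep the regression function exactly linear and permit only a small \emph{relative} deviation of the conditional error density from the Gaussian one. This allows for slight heteroscedasticity and skewness, but not for heavy tails.

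\medskip
\noindent\emph{Related Work.} Corrections based on known linkage probabilities are developed in \cite{LL,Chambers}. The paper \cite{SB} treats a small fraction of mismatches as outliers, and \cite{OI} gives finite-sample tests and confidence sets for sparse permutations. The mixture approach of \cite{SDB} is extended to many other regression models in \cite{SWB}. Lower bounds for model \eqref{eq:model} are proved in \cite{PWC,HSS,GWX}. They concern unrestricted permutations and quantify the signal-to-noise ratio needed for permutation recovery, estimation and detection. We are not aware of lower bounds that quantify the cost of an unknown $\alpha_*$ outside a parametric error model.

A mixture proportion is in general only partially identified if one component is unrestricted \cite{HM,GW,PS}. It is identified if the density ratio of the components has infimum zero, and can then be estimated by a minimal ratio of empirical probabilities \cite{BLS}. Our initial estimator adapts this idea. The closest work is that of Jochmans, Henry and Salani\'e \cite{JHS}, who estimate two-component mixtures from independent observations under tail restrictions and obtain rates slower than $n^{-1/2}$. Their distribution theory excludes Gaussian location models. Slow rates for parameters identified in the tails are also the subject of \cite{KT}. Our error model is a density band as in \cite{Kassam}, and our risk criterion is Huber's \cite{Huber}. The way in which we pair a least favorable perturbation with optimal weights follows the theory of approximately linear models and linear functionals \cite{SY,Donoho}.

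Unlike the observations in a mixture model, the rows of a shuffled file are dependent, and their likelihood involves a permanent. For a completely shuffled (``broken'') sample, the second moment of the likelihood ratio was computed by Bai and Hsing \cite{BH}; see \cite{JWX} for extensions. We build on this calculation.

\medskip
\noindent\emph{Contributions.} Let $\eta$ bound the relative deviation from normality, and let $R$ be the correlation between a correctly matched response and its regression function. Throughout, $d$ is fixed, $\beta^*\neq0$, and $\alpha_*$ has a limit in $(0,1)$. For Gaussian design, and $\eta\geq n^{-1/2+c}$ bounded away from one, we show that the minimax rate for $\alpha_*$, $\nn{\beta^*}_2$ and $\sigma_*^2$ is
\[
\eta^{\frac{1-R}{1+R}}\left(\frac{\sqrt{\log(n\eta^2)}}{n}\right)^{\frac{R}{1+R}}.
\]
The signal-to-noise ratio thus enters the exponent, and the parametric rate is lost even if the deviation from normality vanishes polynomially fast. The lower bound persists if predictors and responses are each exactly Gaussian, so that no check on either file alone could reveal the deviation. For that class we determine the exact constant (Theorems \ref{theo:lower} and \ref{theo:upper}), and we show that the pseudo-likelihood estimator can be inconsistent for every fixed $\eta>0$ (Proposition \ref{prop:pseudo}). For bounded predictors and fixed $\eta$, we determine the logarithm of the minimax rate to first order, and the rate is slower than every power of $n$ (Theorem \ref{theo:bounded}). Both lower bounds rest on a comparison of partially shuffled samples that is not specific to regression (Proposition \ref{prop:reduction}). Proofs are given in the appendix.

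\section{Lower Bound}\label{sec:lower}

Let $\{(\x_j,y_j^\circ)\}_{j=1}^n$ be the correctly matched pairs, which we call units, so that $y_i=y^\circ_{\pi^*(i)}$. We write $\phi$ and $\Phi$ for the $N(0,1)$ density and distribution function, and $Pf=\int f\,dP$. We make the following assumptions.
\begin{itemize}
\item[(A1)] The permutation $\pi^*$ is independent of the units and uniformly distributed over the permutations with exactly $k$ non-fixed points. We put $\alpha_*=k/n$.
\item[(A2)] The units are i.i.d.\ with law $P$. The law $\mu$ of $\x$ has mean zero, covariance $I_d$ and finite fourth moments. The error $\eps=(y^\circ-\x^\T\beta^*)/\sigma_*$ satisfies $\E[\eps|\x]=0$ and $\E[\eps^2]=1$, and its conditional density obeys
\begin{equation}\label{eq:band}
(1-\eta)\,\phi\;\leq\; f_{\eps|\x}\;\leq\;(1+\eta)\,\phi .
\end{equation}
\end{itemize}
For $\eta=0$ we recover the error model of \cite{SDB}. Let $\cF_\eta(\mu)$ be the class of laws $P$ satisfying (A2), and put
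\[
\theta^*=(\beta^*,\sigma_*^2,\alpha_*),\qquad \tau_*^2=\nn{\beta^*}_2^2+\sigma_*^2,\qquad R=\nn{\beta^*}_2/\tau_*.
\]
We write $\cF_\eta$ for $\cF_\eta(N(0,I_d))$. The subclass of $\cF_\eta$ in which $y^\circ\sim N(0,\tau_*^2)$ holds exactly is denoted by $\cG_\eta$.

\medskip
\noindent\emph{Remarks.} (i) The least squares estimator $\LS$ and $\wh\tau^2=n^{-1}\sum_i y_i^2$ satisfy
\begin{equation}\label{eq:LS}
\LS=(1-\alpha_*)\beta^*+O_{\p}(n^{-1/2}),\qquad \wh\tau^2=\tau_*^2+O_{\p}(n^{-1/2}),
\end{equation}
cf.\ Appendix \ref{app:prelim}. Hence the direction of $\beta^*$ is estimable at the parametric rate, and so is $\theta^*$ if one of $\alpha_*$, $\nn{\beta^*}_2$, $\sigma_*$ is known. This interdependence is pointed out in \cite[\S3.4]{SDB}.

(ii) It matters that $f_{\eps|\x}$ may vary with $\x$. On $\cF_\eta$ we have $\E[(\nn{\x_i}_2^2-d)y_i^2]=2(1-\alpha_*)\nn{\beta^*}_2^2+O(\eta)$, and the remainder vanishes for homoscedastic errors. Together with \eqref{eq:LS}, this gives the rate $n^{-1/2}$ if the errors are homoscedastic or if $\eta=O(n^{-1/2})$.

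\medskip
The following heuristic explains the rate. Let $\nu$ be the product of the marginals of $P$, and let $K=dP/d\nu$. A single row has $\nu$-density $(1-\alpha_*)K+\alpha_*$. This density is unchanged if we replace $K$ by $(1-\delta)K+\delta$ and $1-\alpha_*$ by $(1-\alpha_*)/(1-\delta)$. The new law again has a linear regression function, with parameter $(1-\delta)\beta^*$. It conflicts with \eqref{eq:band} essentially only where $K\lesssim\delta/\eta$. For Gaussian $P$, that region has $\nu$-probability about $(\delta/\eta)^{(1-R)/R}$. The two explanations of the data can therefore be told apart only if $n\delta^2(\delta/\eta)^{(1-R)/R}\gtrsim1$.

For the formal statement, fix $\theta_0=(\beta_0,\sigma_0^2,\alpha_0)$ with $\beta_0\neq0$, $\sigma_0>0$ and $0<\alpha_0<1$. For a class $\mathcal P$ of laws, let $\Theta_n(\mathcal P)$ consist of all $(P,k)$ with $P\in\mathcal P$ and $\nn{\theta^*-\theta_0}_2\leq(\log n)^{-2}$. We consider three targets $T$ with scale factors $c_T$:
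\begin{equation}\label{eq:targets}
(T,c_T)=(\alpha,\,1),\qquad \Big(\nn{\beta}_2,\ \frac{\nn{\beta}_2}{1-\alpha}\Big),\qquad \Big(\sigma^2,\ \frac{2\nn{\beta}_2^2}{1-\alpha}\Big).
\end{equation}
An estimator $\wh T$ is assessed by its larger one-sided error probability
\[
\err(\wh T,t)=\max\big\{\p(\wh T-T(\theta^*)>t),\ \p(\wh T-T(\theta^*)<-t)\big\}.
\]
For $z>0$, define the following function of the parameters:
\begin{equation}\label{eq:rate}
r_n=r_n(z)=\left(\frac{(1-\alpha)\,\eta}{\sqrt{1-R^2}}\right)^{\frac{1-R}{1+R}}
\left(\frac{z^2\alpha}{R^2\,n}\sqrt{\frac{\pi}{2}(1-R)\log(n\eta^2)}\right)^{\frac{R}{1+R}}.
\end{equation}
The width of the band may be fixed or may depend on $n$, subject to the next condition.
\begin{itemize}
\item[(A3)] There are constants $c_0<1/2$ and $\bar\eta<1$ such that $n^{-c_0}\leq\eta\leq\bar\eta$ for all large $n$.
\end{itemize}

\begin{theorem}\label{theo:lower}
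Under (A1), (A2) and (A3), for every $z>0$ and each target in \eqref{eq:targets},
\[
\liminf_{n\to\infty}\ \inf_{\wh T}\ \sup_{\Theta_n(\cG_\eta)}\ \err(\wh T,\,c_T\,r_n(z))\ \geq\ \Phi(-z),
\]
where $c_T$ and $r_n$ are evaluated at $\theta_0$ and the infimum is over all estimators.
\end{theorem}

Theorem \ref{theo:upper} below shows that the limit exists and equals $\Phi(-z)$. For $R^2=0.9$, $0.5$, $0.25$ and $0.1$, the exponent $R/(1+R)$ is $0.49$, $0.41$, $0.33$ and $0.24$, respectively. The loss is thus mild for a tight fit and substantial for a weak one.

\subsection{Accounting for the permutation}\label{subsec:perm}

The heuristic above looks at one row at a time, which is not enough for a lower bound. A mismatched response has its partner somewhere in the file, whereas a response that is merely independent of its own predictors has none. We have to show that this difference is of no use.

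Let $\mathbb M_n(P,\alpha)$ be the law of the linked file when each index is selected independently with probability $\alpha$ and the selected indices are permuted uniformly at random. The probability of a permutation then depends only on the number $k$ of indices that it moves. Hence $\mathbb M_n(P,\alpha)$ is a mixture over $k$ of the laws specified by (A1). Since a uniform permutation has one fixed point on average, $k/n=\alpha+O_{\p}(n^{-1/2})$. Below, $\TV$ is the total variation distance and $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$.

\begin{prop}\label{prop:reduction}
Let $\nu=\nu_{\x}\otimes\nu_y$ be a product probability measure, and let $K\in L^2(\nu)$ be a positive density such that $K\nu$ has marginals $\nu_\x$ and $\nu_y$. Let $P_\pm$ and $\alpha_\pm$ depend on $n$, and suppose the following.
\begin{itemize}
\item[(a)] The laws $P_\pm=K_\pm\nu$ have marginals $\nu_\x$ and $\nu_y$, and $K_\pm\to K$ in $L^2(\nu)$.
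\item[(b)] There are laws $\wt P_\pm$ with $nH^2(P_\pm,\wt P_\pm)\to0$ and $\wt P_+=(1-\delta)\wt P_-+\delta\,h\nu$, where $0<\delta\to0$ and $h\leq2$ is a probability density with respect to $\nu$.
\item[(c)] We have $\alpha_+\to\alpha_0\in(0,1)$ and $\alpha_-=\alpha_++(1-\alpha_+)\delta$. The functions $g_n=\sqrt n\,\delta(h-1)$ tend to zero weakly in $L^2(\nu)$, and $(1-\alpha_0)^2\,\nu g_n^2/\alpha_0\to4\zeta^2$ for some $\zeta\geq0$.
\end{itemize}
Then $\limsup_{n}\TV\big(\mathbb M_n(P_+,\alpha_+),\mathbb M_n(P_-,\alpha_-)\big)\leq2\Phi(\zeta)-1$.
\end{prop}

\noindent The reason is that the likelihood of a broken sample is, up to a small error, a continuous function of finitely many normalized sums. It therefore does not react when a fraction $\delta\to0$ of the partners disappears, even though $\delta\gg n^{-1/2}$ in our applications.

\subsection{Connection to the pseudo-likelihood}\label{subsec:pseudo}

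With $\phi_\sigma$ denoting the $N(0,\sigma^2)$ density, the pseudo-likelihood of \cite{SDB} is
\begin{equation}\label{eq:pseudo}
\prod_{i=1}^n\big\{(1-\alpha)\phi_\sigma(y_i-\x_i^\T\beta)+\alpha\,\phi_\tau(y_i)\big\},
\end{equation}
where $\tau^2$ is either $\sigma^2+\nn{\beta}_2^2$ or $\wh\tau^2$. On $\cG_\eta$, the regression function and the second mixture component are both correctly specified. This does not suffice for consistency.

\begin{prop}\label{prop:pseudo}
For every $\eta\in(0,1)$ there are a law $P\in\cG_\eta$ with parameters $(\beta_0,\sigma_0^2)$ and a neighborhood of $\theta_0$, neither depending on $n$, with the following property. Under (A1) with $k/n\to\alpha_0$, the probability that either version of \eqref{eq:pseudo} has a stationary point in this neighborhood tends to zero.
\end{prop}

\section{Estimation}\label{sec:est}

In view of \eqref{eq:LS}, it suffices to estimate $\alpha_*$. An estimator $\wh\alpha$ yields the plug-in estimators
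\begin{equation}\label{eq:plugin}
\wh\beta=\LS/(1-\wh\alpha),\qquad \wh\sigma^2=\wh\tau^2-\nn{\wh\beta}_2^2 .
\end{equation}

\subsection{Initialization}\label{subsec:init}

A row with a very large fitted value and a very small response is most likely a mismatch. We therefore consider the corners $A=\{(\x,y):\x^\T\LS\geq s,\ y\leq t\}$, $s,t\in\R$. Let $\wh Q$ be the empirical law of the rows, and let $\wh\nu$ be the product of its two marginals. In the spirit of \cite{BLS}, define
\[
\wt\alpha=\min\left[1,\ \min_{A:\,\wh\nu(A)>0}\left\{\frac{\wh Q(A)}{\wh\nu(A)}+\frac{\log n}{\sqrt{n\,\wh\nu(A)}}\right\}\right].
\]
This estimator requires no knowledge of $\eta$ or of the design.

\begin{prop}\label{prop:corner}
Under (A1), for i.i.d.\ units with an arbitrary law $P$,
\begin{equation}\label{eq:oracle}
0\ \leq\ \wt\alpha-\alpha_*\ \leq\ \inf_{A:\,\nu(A)>0}\left\{\frac{P(A)}{\nu(A)}+\frac{3\log n}{\sqrt{n\,\nu(A)}}\right\}
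\end{equation}
with probability tending to one, uniformly in $P$ and $k$. Suppose in addition that (A2) holds with $\eta\leq\bar\eta<1$ and that $\theta^*\to\theta_0$. Then, for every $\xi>0$, the following bounds hold with probability tending to one.
\begin{itemize}
\item[(i)] If $\mu=N(0,I_d)$, then $\wt\alpha-\alpha_*\leq n^{-R/(1+R)+\xi}$.
\item[(ii)] If $P$ is fixed and $\log\mu(\pm\x^\T\beta^*\geq s)=o(s^2)$ as $s\to\infty$ for both signs, then $\wt\alpha-\alpha_*\leq n^{-1/2+\xi}$.
\end{itemize}
\end{prop}

\subsection{Attaining the lower bound}\label{subsec:sharp}

For $\nn{\beta}_2<\tau$, let $N_{\beta,\tau}$ be the centered Gaussian law of $(\x,y)$ with $\x\sim N(0,I_d)$, $\E[\x y]=\beta$ and $\E[y^2]=\tau^2$. Put $K_{\beta,\tau}=dN_{\beta,\tau}/dN_{0,\tau}$. Given $\eta$ and $z$, we proceed as follows.
\begin{enumerate}
\item Round each coordinate of $(\LS,\wh\tau,\wt\alpha)$ to the nearest multiple of $(\log n)^{-2}$, and write the result as $((1-\bar\alpha)\bar\beta,\bar\tau,\bar\alpha)$. The rounding is Le Cam's discretization device.
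\item Let $\bar\lambda$ be the value of $r_n(z)/((1-\alpha)\eta)$ at these parameters, and set
\[
w=\big(1-K_{\bar\beta,\bar\tau}/\bar\lambda\big)_+,\qquad \wh W=\frac1n\sum_{i=1}^n\int w(\x,y_i)\,d\mu(\x),\qquad \mu=N(0,I_d).
\]
\item Let $\wh\alpha$ be the smallest solution with $|\alpha-\wt\alpha|\leq(\log n)^{-2}$ of the scalar equation
\begin{equation}\label{eq:ee}
\frac1n\sum_{i=1}^nw(\x_i,y_i)=\alpha\wh W+(1-\alpha)\,N_{\LS/(1-\alpha),\,\wh\tau}\;w .
\end{equation}
\end{enumerate}
If one of these steps is not defined, we put $\wh\alpha=\wt\alpha$. The procedure does not use $\theta_0$.

\begin{theorem}\label{theo:upper}
Assume (A1), (A2) and (A3). Consider any sequence $(P,k)$ with $P\in\cG_\eta$ and $\theta^*\to\theta_0$, and evaluate $c_T$ and $r_n=r_n(z)$ at $\theta^*$. Then
\[
\frac{\wh\alpha-\alpha_*}{r_n}=\frac{2R}{1+R}\cdot\frac{Z_n}{z}+b_n,\qquad |b_n|\leq\frac{1-R}{1+R}+o_{\p}(1),
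\]
where $Z_n\to N(0,1)$ in distribution. For each target in \eqref{eq:targets}, the estimator obtained from $\wh\alpha$ and \eqref{eq:plugin} satisfies
\[
\wh T-T(\theta^*)=O_{\p}(r_n),\qquad \limsup_{n\to\infty}\,\err(\wh T,c_Tr_n)\leq\Phi(-z).
\]
For $P\in\cF_\eta$, the last display holds with $r_n$ multiplied by $\sqrt{1+\eta}/(1-\eta)$.
\end{theorem}

\noindent The ratio of the values of $r_n$ at $\theta^*$ and at $\theta_0$ tends to one uniformly on $\Theta_n$. Theorem \ref{theo:lower} is therefore sharp on $\cG_\eta$, including the constant. On $\cF_\eta$ it gives the exact rate, and also the exact constant if $\eta\to0$.

\section{Bounded design}\label{sec:bounded}

By Proposition \ref{prop:corner}(ii), predictors with tails heavier than Gaussian bring the rate close to $n^{-1/2}$. Many predictors in linked files, such as indicator variables or years of education, are bounded instead. The density $K$ is then small only for extreme responses, which changes the picture completely.

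\begin{theorem}\label{theo:bounded}
Assume (A1) and (A2) with fixed $\eta\in(0,1)$ and a fixed law $\mu$ of bounded support. Let $D$ be the difference between the maximum and the minimum of $\x^\T\beta_0$ on the support, and put
\[
t_n(\xi)=\exp\Big\{-(1+\xi)\frac{D}{\sigma_0}\sqrt{2\log n}\Big\}.
\]
For every $\xi\in(0,1)$ and each target in \eqref{eq:targets}, the following holds.
\begin{itemize}
\item[(i)] $\liminf_n\inf_{\wh T}\sup_{\Theta_n(\cF_\eta(\mu))}\err(\wh T,t_n(\xi))\geq1/2$.
\item[(ii)] The estimator $\wt T$ obtained from $\wt\alpha$ and \eqref{eq:plugin} satisfies $\err(\wt T,t_n(-\xi))\to0$ along every sequence $(P,k)$ with $P\in\cF_\eta(\mu)$ and $\theta^*\to\theta_0$.
\end{itemize}
\end{theorem}

\section{Conclusion}\label{sec:conc}

We have determined how accurately the fraction of mismatches, and with it the length of the regression parameter and the noise level, can be learned from a partially shuffled file with nearly Gaussian errors. For a band of fixed width, the parametric rate is replaced by the exponent $R/(1+R)$ under Gaussian design, and by a rate slower than any power of $n$ under bounded design. This gives a measure of the value of outside information on the linkage. Verifying $m$ randomly chosen links estimates $\alpha_*$ with error of order $m^{-1/2}$. Under bounded design, checking $n^{c}$ links for any $c\in(0,1)$ is thus eventually more accurate, in the minimax sense, than any analysis of the file alone. Our results are asymptotic, and we have not examined the estimators numerically. Growing dimension, a vanishing fraction of mismatches, and the exact constant on $\cF_\eta$ for fixed $\eta$ are not covered.

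\appendix

\section{Preliminaries}\label{app:prelim}

We write $\ell=\log n$. Positive constants $c,C$ do not depend on $n$ and may change from line to line. The monic Hermite polynomials are denoted by $\mathrm{He}_j$.

Given $\pi^*$, row $i$ is a function of the units $i$ and $\pi^*(i)$. It has law $P$ if $\pi^*(i)=i$ and law $\nu$ otherwise. The graph with edges $\{i,\pi^*(i)\}$, $i\neq\pi^*(i)$, is a dependency graph for the rows, and its degrees are at most two. With $Q=(1-\alpha_*)P+\alpha_*\nu$, it follows that
\begin{equation}\label{eq:var}
\E\Big[\frac1n\sum_if(\x_i,y_i)\,\Big|\,\pi^*\Big]=Qf,\qquad \var\Big(\frac1n\sum_if(\x_i,y_i)\,\Big|\,\pi^*\Big)\leq\frac{3\,Qf^2}{n}.
\end{equation}
Applying this to the entries of $\x y$, $\x\x^\T$ and $y^2$ gives \eqref{eq:LS}.

Let $K_\rho(s,y)$ be the density of the standard bivariate normal law with correlation $\rho$ with respect to $\nu_0=N(0,I_2)$. Then $K_{\beta,\tau}(\x,y)=K_R(\x^\T\beta/\nn{\beta}_2,\,y/\tau)$ with $R=\nn{\beta}_2/\tau$.

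\begin{lemma}\label{lem:tail}
Put $\kappa=(1-R)/R$, $w=(1-K_R/\lambda)_+$, $G(\lambda)=\nu_0(K_R\leq\lambda)$, $W_0=\nu_0w$ and $V_0=\nu_0w^2$. If $\lambda\to0$ and $R$ has a limit in $(0,1)$, then
\[
G(\lambda)\sim\big(\lambda\sqrt{1-R^2}\big)^{\kappa}\sqrt{\frac{1+R}{2\pi\kappa\log(1/\lambda)}},\qquad W_0\sim R\,G(\lambda),\qquad V_0\sim\frac{2R}{1+R}\,W_0 .
\]
Moreover, $\nu_0(wK_R)=\lambda(W_0-V_0)$, and the conditional expectations $\nu_0[w|s]$ and $\nu_0[w|y]$ have second moments at most $4\lambda^{4\kappa/3}$.
\end{lemma}

\begin{proof}
The variables $u=(s+y)/\sqrt2$ and $v=(s-y)/\sqrt2$ are independent $N(0,1)$ under $\nu_0$, and
\[
K_R=\frac1{\sqrt{1-R^2}}\exp\Big(\frac{Ru^2}{2(1+R)}-\frac{v^2}{2\kappa}\Big).
\]
Thus $K_R\leq\lambda$ if and only if $v^2/2\geq-\kappa\log(\lambda\sqrt{1-R^2})+\frac{1-R}{2(1+R)}u^2$. The probability of $\{v^2/2\geq t\}$ is bounded by, and asymptotic to, $e^{-t}/\sqrt{\pi t}$. Since $\E\exp(-\frac{1-R}{2(1+R)}u^2)=\sqrt{(1+R)/2}$, dominated convergence gives the formula for $G$.

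In particular $G(t\lambda)/G(\lambda)\sim t^\kappa$ for fixed $t>0$. Hence
\[
W_0=\int_0^1G(t\lambda)\,dt\sim\frac{G(\lambda)}{\kappa+1},\qquad V_0=\int_0^12(1-t)G(t\lambda)\,dt\sim\frac{2G(\lambda)}{(\kappa+1)(\kappa+2)},
\]
where $\kappa+1=1/R$ and $\kappa+2=(1+R)/R$. The formula for $\nu_0(wK_R)$ follows from $wK_R=\lambda w(1-w)$.

Finally, $w>0$ implies $|v|>v_\lambda=\sqrt{2\kappa\log(1/\lambda)}$. Each of the two second moments is therefore at most $\p(|v|>v_\lambda,|v'|>v_\lambda)$, where $v,v'$ are standard normal with correlation $1/2$. On this event, $|v+v'|$ or $|v-v'|$ exceeds $2v_\lambda$. The variances of $v\pm v'$ are $3$ and $1$, so the probability is at most $4e^{-2v_\lambda^2/3}=4\lambda^{4\kappa/3}$.
\end{proof}

We use the lemma with $\lambda=r_n(z)/((1-\alpha)\eta)$. By \eqref{eq:rate}, $\log(1/\lambda)\sim\frac{R}{1+R}\log(n\eta^2)$, so that
\[
V_0\sim\frac{R^2\,(\lambda\sqrt{1-R^2})^\kappa}{\sqrt{\frac\pi2(1-R)\log(n\eta^2)}}.
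\]
Inserting \eqref{eq:rate} and using (A3), we obtain
\begin{equation}\label{eq:balance}
n\,r_n^2\,V_0\sim z^2\alpha,\qquad r_n\leq\lambda\leq n^{-c},\qquad \sqrt n\,r_n\to\infty .
\end{equation}

\section{Proof of Proposition \ref{prop:reduction}}

If the units with indices in a set $S$ have law $K\nu$ and are permuted uniformly, the rows in $S$ have density
\[
L_S(K)=\frac1{|S|!}\sum_{\pi}\prod_{i\in S}K(\x_{\pi(i)},y_i)
\]
with respect to $\nu^S$. We write $L_m$ if $S=\{1,\ldots,m\}$. In this section, norms refer to powers of $\nu$. The product formula in the next proof goes back to \cite{BH}, and the Hermite limit to \cite{RV}.

\begin{lemma}\label{lem:broken}
(i) Under condition (a), $\sup_m\nn{L_m(K_\pm)-L_m(K)}_2\to0$.

(ii) For every $\epsilon>0$ there are a finite vector $\psi$ of centered functions in $L^2(\nu)$ and a bounded continuous function $F\geq0$ such that, with $Z_S=|S|^{-1/2}\sum_{i\in S}\psi(\x_i,y_i)$,
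\[
\limsup_{|S|\to\infty}\nn{L_S(K)-F(Z_S)}_1\leq\epsilon .
\]
\end{lemma}

\begin{proof}
The function $K-1$ is the kernel of a Hilbert--Schmidt operator $A$ between the centered subspaces of $L^2(\nu_y)$ and $L^2(\nu_\x)$. Write its singular value decomposition as $K=1+\sum_{j\geq1}\varsigma_jf_j(\x)g_j(y)$. The largest singular value $\varsigma_1$ is a correlation under $K\nu$. If it were one, then $f_1(\x)=g_1(y)$ would hold $K\nu$-almost surely, hence $\nu$-almost surely, contradicting independence. Thus $\varsigma_1<1$.

(i) By the Hoeffding decomposition, the symmetric functions in $L^2(\nu_y^m)$ are the orthogonal sum, over $0\leq j\leq m$, of the spaces of statistics $\binom mj^{-1/2}\sum_{i_1<\cdots<i_j}g(y_{i_1},\ldots,y_{i_j})$. Here $g$ is symmetric and centered in each argument, and the statistic has the same norm as $g$. The operator with kernel $L_m(K)$ maps this statistic to the analogous statistic in the $\x_i$ with kernel $A^{\otimes j}g$. It vanishes on the orthogonal complement of the symmetric functions. Let $A^{\vee j}$ be the restriction of $A^{\otimes j}$ to symmetric kernels, and define $A_\pm$ from $K_\pm$. Then
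\[
\nn{L_m(K_\pm)-L_m(K)}_2^2=\sum_{j\leq m}\nn{A_\pm^{\vee j}-A^{\vee j}}_{\mathrm{HS}}^2 .
\]
Each term tends to zero because $\nn{A_\pm-A}_{\mathrm{HS}}\to0$. For fixed $t>1$ with $t\varsigma_1^2<1$, the series
\[
\sum_{j\geq0}t^j\nn{A_\pm^{\vee j}}_{\mathrm{HS}}^2=\prod_{i\geq1}\big(1-t\,\varsigma_i(A_\pm)^2\big)^{-1}
\]
is bounded for large $n$, and likewise for $A$. The $j$-th term is thus at most $Ct^{-j}$, and (i) follows.

(ii) Let $a=(a_1,a_2,\ldots)$ be nonnegative integers with sum $|a|\leq m$, and put $f_0=1$. Let $f_a^m$ be the sum of the products $\prod_{i\leq m}f_{j_i}(\x_i)$ over all sequences $(j_i)$ in which each $j\geq1$ occurs $a_j$ times, scaled to have norm one. Define $g_a^m$ in the same way. Expanding the product in $L_m$ gives the orthogonal series
\[
L_m(K)=\sum_{|a|\leq m}\Big(\prod_j\varsigma_j^{a_j}\Big)f_a^m\,g_a^m .
\]
The squared coefficients, summed over all $a$, give $\prod_j(1-\varsigma_j^2)^{-1}<\infty$. Hence $\nn{L_m}_2\leq C$, and a fixed finite part $L_m'$ of the series satisfies $\nn{L_m-L_m'}_2\leq\epsilon/2$ for all large $m$. Let $\psi$ collect the functions $f_j,g_j$, $j\geq1$, that occur in it.

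Before scaling, $f_a^m$ has $(1+o(1))m^{|a|}/\prod_ja_j!$ terms. It equals $m^{|a|/2}$ times the coefficient of $\prod_jt_j^{a_j}$ in $\prod_{i\leq m}(1+m^{-1/2}\sum_jt_jf_j(\x_i))$. Put $X_j=m^{-1/2}\sum_if_j(\x_i)$. By the law of large numbers and $\max_i|f_j(\x_i)|=o_{\p}(\sqrt m)$, the formal logarithm of this product is $\sum_j(t_jX_j-t_j^2/2)$ plus a power series with coefficients $o_{\p}(1)$. Therefore $f_a^m=\prod_j\mathrm{He}_{a_j}(X_j)/\sqrt{a_j!}+o_{\p}(1)$, and similarly for $g_a^m$. It follows that $L_m'=q(Z_{\{1,\ldots,m\}})+o_{\p}(1)$ for a fixed polynomial $q$.

Let $F=\min(\max(q,0),B)$. Clipping to $[0,B]$ is a contraction, and it changes $L_m$ by at most $C/B$ in $L^1$. The assertion follows for large $B$ by bounded convergence.
\end{proof}

We now prove the proposition. Given the selected set $S$, the rows in $S$ have density $L_S(K_\pm)$. The other rows are independent of them and i.i.d.\ $P_\pm$. By Lemma \ref{lem:broken}(i) and condition (b), we may replace $L_S(K_\pm)$ by $L_S=L_S(K)$, and $P_\pm$ by $\wt P_\pm$, at a cost $o(1)$ in total variation.

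Under the sign $+$, each row outside $S$ is now drawn from $h\nu$ with probability $\delta$ and from $\wt P_-$ otherwise. Let $I$ be the set of rows drawn from $h\nu$, and put $U=S\cup I$. Under the sign $-$, put $U=S$. In both cases each index belongs to $U$ independently with probability $\alpha_-$. In both cases the rows outside $U$ are i.i.d.\ $\wt P_-$ and independent of those in $U$.

Revealing $U$ can only increase the distance. It therefore suffices to compare the laws of the rows in $U$ along deterministic sequences $m=|U|\sim\alpha_0n$. Given $U$, each of its indices belongs to $I$ independently with probability $\gamma=(1-\alpha_+)\delta/\alpha_-$. With $h_I=\prod_{i\in I}h(\x_i,y_i)$, the two densities are $\E_I[h_IL_{U\setminus I}]$ and $L_U$.

Take $F$ and $\psi$ from Lemma \ref{lem:broken}(ii). Since $h_I$ is a density in variables on which $L_{U\setminus I}$ does not depend,
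\[
\big\lVert\E_I\big[h_I\big(L_{U\setminus I}-F(Z_{U\setminus I})\big)\big]\big\rVert_1\leq\epsilon+o(1).
\]
Next, let the rows in $I$ be drawn from $h\nu$ and those in $U\setminus I$ from $\nu$, all independently. Averaging also over $I$, the vector $m^{-1/2}\sum_{i\in I}\psi(\x_i,y_i)$ has mean $\sqrt m\,\gamma\,\nu((h-1)\psi)$, which tends to zero by (c). Its coordinates have variance $O(\gamma)$. Since $|I|/m\to0$ in probability and $Z_{U\setminus I}$ is tight, we get $F(Z_U)-F(Z_{U\setminus I})\to0$ in probability. Consequently,
\[
\big\lVert\E_I\big[h_I\big(F(Z_{U\setminus I})-F(Z_U)\big)\big]\big\rVert_1\to0 .
\]
With $M=\E_I[h_I]=\prod_{i\in U}\{1+\gamma(h(\x_i,y_i)-1)\}$, we arrive at
\begin{equation}\label{eq:decouple}
\big\lVert\E_I[h_IL_{U\setminus I}]-L_U\big\rVert_1\leq\nn{F(Z_U)(M-1)}_1+2\epsilon+o(1).
\end{equation}

Under $\nu^U$, the variables $\gamma(h(\x_i,y_i)-1)$ are i.i.d., centered and bounded by $\gamma\to0$. By (c), the variance of their sum tends to $4\zeta^2$ and its covariance with $Z_U$ tends to zero. A second-order expansion of the logarithm and Lindeberg's theorem show that $Z_U$ and $\log M$ are asymptotically independent, with $\log M\to N(-2\zeta^2,4\zeta^2)$. This is the law of the log-likelihood ratio of $N(2\zeta,1)$ to $N(0,1)$, and these two laws have total variation distance $2\Phi(\zeta)-1$. Moreover, $\nn{M}_2^2=(1+\gamma^2\nn{h-1}_2^2)^m$ is bounded, and $\nn{F(Z_U)}_1\leq1+\epsilon+o(1)$. The right side of \eqref{eq:decouple} is therefore at most $2(1+\epsilon)(2\Phi(\zeta)-1)+2\epsilon+o(1)$. Dividing by two and letting $\epsilon\to0$ completes the proof. \qed

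\section{Proof of Theorem \ref{theo:lower}}

The two laws to be compared must have exactly Gaussian marginals and exactly linear regression functions. The following lemma enforces these constraints.

\begin{lemma}\label{lem:correct}
Let $(s,y)$ be standard bivariate normal with correlation $\rho$ in a compact subset of $(0,1)$, and let $\eps=(y-\rho s)/\sqrt{1-\rho^2}$. For a bounded function $a(s,y)$, put
\[
e_0=\E[a|s],\qquad e_1=\E[a\eps|s],\qquad e_2=\E[a|y].
\]
There is a function $a'$ with the same three conditional expectations such that $\nn{a'}_q\leq C\sum_j\nn{e_j}_q$ for both $q=2$ and $q=\infty$.
\end{lemma}

\begin{proof}
The function $a_1=e_0(s)+\sqrt{\pi/2}\,e_1(s)\operatorname{sign}(\eps)$ reproduces $e_0$ and $e_1$. The remainder $e=\E[a-a_1|y]$ satisfies $\nn{e}_q\leq C\sum_j\nn{e_j}_q$. Since $y$ is a linear combination of $s$ and $\eps$, we also have $\E[e]=\E[ye]=0$.

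For a bounded centered function $f(y)$, let $(\mathsf Sf)(y)=\phi(y)^{-1}\int_{-\infty}^yf\phi$ be the solution of Stein's equation. Then $|\mathsf Sf(y)|\leq\nn{f}_\infty\Phi(-|y|)/\phi(y)\leq\sqrt{\pi/2}\,\nn{f}_\infty$. Integration by parts gives $\E[\mathsf Sf\cdot\mathrm{He}_{j-1}]=-\E[f\,\mathrm{He}_j]/j$ for $j\geq1$. Hence $\nn{\mathsf Sf}_2\leq\nn{f}_2$ and $\E[\mathsf Sf]=-\E[yf]$. We may thus apply $\mathsf S$ twice to $e$. The function $F=\phi\,\mathsf S^2e$ satisfies $F'=\phi\,\mathsf Se$ and, almost everywhere, $F''=\phi e$.

Let $g$ be a smooth probability density supported in $[-1,1]$, and set
\[
\Gamma(s,y)=\partial_y^2\big[F(y)g(s-\rho y)\big]=\phi(y)\big[e\,g-2\rho\,(\mathsf Se)\,g'+\rho^2(\mathsf S^2e)\,g''\big],
\]
where $g,g',g''$ are evaluated at $s-\rho y$. For fixed $s$, the function being differentiated has compact support in $y$. Thus $\int\Gamma\,dy=\int y\Gamma\,dy=0$. Also $\int\Gamma\,ds=\phi e$. On the support of $\Gamma$, the joint density of $(s,y)$ is at least $c\,\phi(y)$. Let $a_2$ be $\Gamma$ divided by this density. Then $|a_2|\leq C(|e|+|\mathsf Se|+|\mathsf S^2e|)$, and $a'=a_1+a_2$ has the required properties.
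\end{proof}

By scaling, assume $\nn{\beta_0}_2^2+\sigma_0^2=1$, so that $R=\nn{\beta_0}_2$. Put $s=\x^\T\beta_0/R$, $\nu=N_{0,1}$ and $K=K_R(s,y)$. All densities below depend on $(s,y)$ only. Fix $z'>z$, and choose $\vartheta<1$ with $\vartheta(z'/z)^{2R/(1+R)}>1$. Define
\[
\lambda=\frac{r_n(z')}{(1-\alpha_0)\eta},\qquad w=(1-K/\lambda)_+,\qquad\omega=\vartheta\eta\lambda,
\]
and let $W_0,V_0$ be as in Lemma \ref{lem:tail}. By \eqref{eq:balance},
\begin{equation}\label{eq:omega}
(1-\alpha_0)^2\,n\omega^2V_0/\alpha_0\to(\vartheta z')^2,\qquad\omega\ell^3=o(\eta).
\end{equation}

\noindent\emph{Step 1: two approximate laws.} Let
\[
f_\pm=\frac{K\pm\omega(1-w)}{1\pm\omega}.
\]
These functions are positive because $\omega(1-w)=\vartheta\eta\min(K,\lambda)$. Let $\wt P_\pm$ be $f_\pm\nu$ normalized to mass one. Then $\wt P_+=(1-\delta)\wt P_-+\delta h\nu$ with
\[
h=\frac{1-w}{1-W_0},\qquad\delta=\frac{2\omega(1-W_0)}{1+\omega(1-W_0)}\sim2\omega .
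\]
We have $h\leq2$ for large $n$, and $\nu(h-1)^2\sim V_0$. For every $\psi\in L^2(\nu)$, the Cauchy--Schwarz inequality gives $|\nu(w\psi)|\leq\sqrt{V_0}\,\nn{\psi1_{\{w>0\}}}_2=o(\sqrt{V_0})$. Also $W_0=o(\sqrt{V_0})$. Hence $\sqrt n\,\delta(h-1)\to0$ weakly. By \eqref{eq:omega}, condition (c) of Proposition \ref{prop:reduction} holds with $\zeta=\vartheta z'$ and
\[
\alpha_+=\alpha_0-(1-\alpha_0)\omega,\qquad\alpha_-=\alpha_++(1-\alpha_+)\delta=\alpha_0+(1+o(1))(1-\alpha_0)\omega .
\]

\noindent\emph{Step 2: two laws in $\cG_\eta$.} Fix a sign and put $\rho=R/(1\pm\omega)$. In this step, $\E$ and $\eps$ are as in Lemma \ref{lem:correct}. Let
\[
b=f_\pm/K_\rho-1,\qquad\Omega=\{s^2+y^2\leq\ell^2\},\qquad a=b\,1_\Omega .
\]
On $\Omega$ we have $K/K_\rho=1+O(\omega\ell^2)$ and $|\eps|\leq C\ell$. Therefore
\begin{equation}\label{eq:abound}
|a|\leq\vartheta\eta+C\omega\ell^2\qquad\text{and}\qquad|a|\leq2\omega/K_\rho+C\omega\ell^2 .
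\end{equation}
Let $e_0,e_1,e_2$ be the conditional expectations associated with $a$. Since $\E[1/K_\rho|s]=\E[1/K_\rho|y]=1$, the second bound gives $\nn{e_j}_\infty\leq C\omega\ell^3$.

For the $L^2$ norms, we first compute with $b$ in place of $a$. We have $\nu[K|s]=\nu[K|y]=1$ and $\nu[Ky|s]=Rs$. Together with $R=(1\pm\omega)\rho$, this yields
\[
\big(\E[b|s],\ \E[b\eps|s],\ \E[b|y]\big)=\mp\frac{\omega}{1\pm\omega}\big(\nu[w|s],\ \nu[w\eps|s],\ \nu[w|y]\big).
\]
The integral of $(1+\eps^2)1_{\Omega^c}$ is $o(n^{-2})$ under each of $\nu$, $K\nu$ and $K_\rho\nu$, and $|b|K_\rho\leq CK+K_\rho$. By Jensen's inequality, inserting $1_\Omega$ in any of the six conditional expectations above changes it by $o(1/n)$ in $L^2$. Using $|\eps|\leq C\ell$ on $\Omega$ and Lemma \ref{lem:tail}, we obtain
\[
n\nn{e_j}_2^2\leq Cn\omega^2\ell^2\lambda^{4\kappa/3}+o(1)\leq C\ell^{5/2}\lambda^{\kappa/3}+o(1)\to0 .
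\]
Here we used $n\omega^2\leq C/V_0\leq C\lambda^{-\kappa}\sqrt\ell$.

Lemma \ref{lem:correct} now provides $a'$ with $\nn{a'}_\infty\leq C\omega\ell^3$ and $n\nn{a'}_2^2\to0$. Define
\[
P_\pm=K_\pm\nu,\qquad K_\pm=(1+a-a')K_\rho .
\]
By construction, $P_\pm$ has marginals $N(0,I_d)$ and $N(0,1)$ and regression function $\rho s$. These facts imply that $\eps$ has second moment one under $P_\pm$. By \eqref{eq:omega} and \eqref{eq:abound}, $|a-a'|\leq\eta$ for large $n$. Thus $P_\pm\in\cG_\eta$, with parameters
\[
\beta_\pm=\beta_0/(1\pm\omega),\qquad\sigma_\pm^2=1-\nn{\beta_\pm}_2^2 .
\]

\noindent\emph{Step 3: comparison.} Condition (a) of Proposition \ref{prop:reduction} follows from $K_\rho\to K$ in $L^2(\nu)$, the second bound in \eqref{eq:abound}, and $\nn{a'}_\infty\to0$. For condition (b), we pass from $P_\pm$ to $\wt P_\pm$ in three steps. As $1+a\geq1-\bar\eta$, the squared Hellinger distance between $K_\pm$ and $(1+a)K_\rho$ is at most $C\nn{a'}_2^2=o(1/n)$. The functions $(1+a)K_\rho$ and $f_\pm$ agree on $\Omega$ and have mass $o(1/n)$ outside it. Normalizing $f_\pm$ costs $O(\omega^2W_0^2)=o(1/n)$. The proposition therefore applies. Every test between the two laws $\mathbb M_n(P_\pm,\alpha_\pm)$ has error probabilities whose sum is at least $2\Phi(-z')-o(1)$.

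Under these two mixtures, $k/n=\alpha_\pm+o_{\p}(\omega)$ by \eqref{eq:balance}. Outside a set of values of $k$ with vanishing probability, $(P_\pm,k)$ thus belongs to $\Theta_n(\cG_\eta)$. For the two signs, $T(\theta^*)$ then lies on opposite sides of $T(\theta_0)$, at distance
\[
(1+o(1))\,c_T(1-\alpha_0)\omega=(1+o(1))\,\vartheta\,(z'/z)^{2R/(1+R)}\,c_Tr_n(z)>c_Tr_n(z).
\]
Consider the test that compares $\wh T$ with $T(\theta_0)$. Whenever it errs, $\wh T$ misses $T(\theta^*)$ by more than $c_Tr_n(z)$, in a direction determined by the sign. Hence $\sup\err(\wh T,c_Tr_n(z))\geq\Phi(-z')-o(1)$, uniformly in $\wh T$. It remains to let $z'\downarrow z$. \qed

\section{Proof of Proposition \ref{prop:pseudo}}

We keep the scaling and the notation $s,\nu,K$ of the previous section. The derivative in $\alpha$ of the logarithm of \eqref{eq:pseudo} is $\sum_iq_{\theta,\tau}(\x_i,y_i)$, where $q_{\theta,\tau}$ is continuous in $(\theta,\tau)$ and bounded by $\max\{1/\alpha,1/(1-\alpha)\}$. At $(\theta_0,1)$ it equals
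\[
q(s,y)=\frac{1-K}{\alpha_0+(1-\alpha_0)K}.
\]
Suppose that $\partial_s\partial_y^2q$ vanished identically. Then $q(s,y)-q(s',y)$ would be affine in $y$ for all $s,s'$. This difference tends to zero as $y\to\infty$, so $q$ would not depend on $s$, which is false. There is thus a smooth, compactly supported $F$ such that $\Gamma=\partial_s\partial_y^2F$ satisfies $\iint q\,\Gamma\neq0$.

Note that $\int\Gamma\,ds=\int\Gamma\,dy=\int y\Gamma\,dy=0$. For small $t>0$, the law $P$ with $\nu$-density $K+t\,\Gamma/(\phi(s)\phi(y))$ therefore belongs to $\cG_\eta$ and has parameters $(\beta_0,\sigma_0^2)$. Since $\nu(1-K)=0$, we have $Qq\to(1-\alpha_0)\,t\iint q\,\Gamma\neq0$. By dominated convergence, $(P+\nu)\sup|q_{\theta,\tau}-q|$ is arbitrarily small if the supremum is over a small enough neighborhood of $(\theta_0,1)$. By \eqref{eq:var}, with probability tending to one, $\sum_iq_{\theta,\tau}(\x_i,y_i)$ has no zero in that neighborhood. As $\wh\tau\to1$ in probability, this covers both versions of \eqref{eq:pseudo}. \qed

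\section{Proof of Proposition \ref{prop:corner}}

We use the following consequence of the relative Vapnik--Chervonenkis inequalities \cite[Theorem 5.1]{BBL}. Consider a class of sets of finite VC dimension and $m\leq n$ independent draws from a law $P'$. With probability $1-O(1/n)$, the number of draws in $A$ differs from $mP'(A)$ by at most $C(\sqrt{mP'(A)\ell}+\ell)$, simultaneously for all $A$ in the class. The constant depends only on the VC dimension.

Given $\pi^*$, the fixed rows are i.i.d.\ $P$. A three-coloring of the dependency graph splits the other rows into three groups, each of which is i.i.d.\ $\nu$. We apply the bound to these four groups, with the class of all products of a half-space and a half-line. We also apply it to the $\x_i$ with half-spaces and to the $y_i$ with half-lines. We work on the event that all these bounds hold, and take $n$ large.

If $n\wh\nu(A)\leq\ell^2$, the objective in the definition of $\wt\alpha$ is at least one. Otherwise put $e=\sqrt{\ell/(n\wh\nu(A))}\leq\ell^{-1/2}$. Both marginal counts are at least $n\wh\nu(A)$, so $\nu(A)=(1+O(e))\wh\nu(A)$. Counting only mismatched rows gives $\wh Q(A)/\wh\nu(A)\geq\alpha_*-Ce$. The penalty equals $\sqrt\ell\,e\geq Ce$. Thus $\wt\alpha\geq\alpha_*$.

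The upper bound in \eqref{eq:oracle} is trivial unless $n\nu(A)\geq\ell^2$ and $P(A)\leq\nu(A)$. In that case put $e=\sqrt{\ell/(n\nu(A))}$. Then $\wh\nu(A)=(1+O(e))\nu(A)$ and $\wh Q(A)\leq Q(A)+Ce\,\nu(A)$. The objective is at most $\alpha_*+P(A)/\nu(A)+Ce+2\sqrt\ell\,e$, which proves \eqref{eq:oracle}.

(i) Let $\wh u=\LS/\nn{\LS}_2$. By \eqref{eq:LS}, $\wh R=\wh u^\T\beta^*/\tau_*=R+o_{\p}(1)$. For $A=\{\x^\T\wh u\geq s,\ y\leq-\tau_*s\}$, condition \eqref{eq:band} gives
\[
\nu(A)\geq(1-\bar\eta)\Phi(-s)^2,\qquad P(A)\leq2N_{\beta^*,\tau_*}\big(\x^\T\wh u-y/\tau_*\geq2s\big)\leq2e^{-s^2/(1-\wh R)} .
\]
With $s^2=\ell(1-R)/(1+R)$, both terms in \eqref{eq:oracle} are at most $n^{-R/(1+R)+o_{\p}(1)}$.

(ii) Let $\beta'=\LS/(1-\alpha_*)$, $s=\sigma_*\sqrt\ell$ and $A=\{\x^\T\beta'\geq2s,\ y\leq-s\}$. By \eqref{eq:LS} and Chebyshev's inequality, $\mu(|\x^\T(\beta'-\beta^*)|\geq s)=O_{\p}(1/n)$. Hence $P(A)\leq O_{\p}(1/n)+2\Phi(-2\sqrt\ell)=O_{\p}(1/n)$, while
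\[
\nu(A)\geq\big\{\mu(\x^\T\beta^*\geq3s)-O_{\p}(1/n)\big\}\,\frac{1-\bar\eta}2\,\mu(\x^\T\beta^*\leq-s)=n^{-o_{\p}(1)} .
\]
The claim follows from \eqref{eq:oracle}. \qed

\section{Proof of Theorem \ref{theo:upper}}

Let $P\in\cF_\eta$. Put $N=N_{\beta^*,\tau_*}$, $K=K_{\beta^*,\tau_*}$, $\lambda=r_n/((1-\alpha_*)\eta)$ and $w_*=(1-K/\lambda)_+$. Let $W_0,V_0$ be the first two moments of $w_*$ under $N_{0,\tau_*}$, and let $W,V$ be those under $\nu$. By \eqref{eq:band}, both $dP/dN$ and $d\nu/dN_{0,\tau_*}$ lie in $[1-\eta,1+\eta]$. Hence $W,V,W_0,V_0$ are all of the same order, and $(W,V)=(W_0,V_0)$ if $P\in\cG_\eta$. By \eqref{eq:balance},
\[
\sqrt{W_0/n}\asymp r_nW_0,\qquad \lambda W_0\geq r_nW_0\geq c/n .
\]

\noindent\emph{Step 1: the weights.} By \eqref{eq:LS} and Proposition \ref{prop:corner}(i), with probability tending to one, the rounded vector is one of the at most $3^{d+2}$ grid points within $\ell^{-2}$ of $((1-\alpha_*)\beta^*,\tau_*,\alpha_*)$ in each coordinate. The variable $Z_n$ below does not depend on the grid point. We may therefore treat $w$ as deterministic.

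Let $\Omega=\{\nn{\x}_2^2+y^2\leq\ell^{3/2}\}$. Its complement has probability $o(n^{-2})$ under all laws occurring in this proof. We have $\log(\bar\lambda/\lambda)=O(1/\ell)$, and $\log(K_{\bar\beta,\bar\tau}/K)=O(\ell^{-1/2})$ on $\Omega$. Thus $|w-w_*|\leq o(1)\,1_{\{K\leq2\lambda\}}$ on $\Omega$, and Lemma \ref{lem:tail} gives
\begin{equation}\label{eq:wclose}
\nu|w-w_*|=o(W_0),\qquad(P+N)|w-w_*|=o(\lambda W_0),\qquad Nw\sim\lambda(W_0-V_0).
\end{equation}

\noindent\emph{Step 2: fluctuations.} Let $S=n^{-1}\sum_iw_*(\x_i,y_i)-Qw_*$. The restriction of $\pi^*$ to its non-fixed points is a uniform derangement, so its expected number of $2$-cycles is bounded. We condition on a permutation with at most $\sqrt n$ such cycles.

A fixed row contributes at most $Pw_*=O(\lambda W_0)$ to the variance of $nS$, and any other row contributes $V-W^2$. Two adjacent rows in a cycle of length at least three share exactly one unit. Their covariance is $P\big(\nu[w_*|\x]\,\nu[w_*|y]\big)-W^2$, which is $O(\lambda^{4\kappa/3})=o(V)$ by the Cauchy--Schwarz inequality and Lemma \ref{lem:tail}. The covariances within $2$-cycles contribute $O(\sqrt n\,V)$. Hence $\var(nS\,|\,\pi^*)\sim n\alpha_*V\asymp r_n^{-2}\geq n^c$.

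By \cite[Theorem 2]{Janson}, a sum of $n$ uniformly bounded variables with a dependency graph of bounded degree is asymptotically normal if its variance is at least a positive power of $n$. Therefore
\[
Z_n=S\big/\sqrt{\alpha_*V/n}\to N(0,1)
\]
in distribution. By \eqref{eq:var} and \eqref{eq:wclose}, the left side of \eqref{eq:ee} equals
\begin{equation}\label{eq:lhs}
\alpha_*\,\nu w+(1-\alpha_*)Pw+S+o_{\p}(r_nW).
\end{equation}

\noindent\emph{Step 3: the equation.} The statistic $\wh W$ is an i.i.d.\ average with mean $\nu w$. Its variance is at most $n^{-1}\nu(\nu[w|y]^2)=o(W_0/n)$, by Lemma \ref{lem:tail} and \eqref{eq:wclose}. If $(\beta,\tau)$ is at distance $t=O(\ell^{-2})$ from $(\beta^*,\tau_*)$, then $dN_{\beta,\tau}/dN=1+O(\ell^{3/2}t)$ on $\Omega$. It follows that
\[
|N_{\beta,\tau}w-Nw|\leq C\ell^{3/2}t\,\lambda W_0+o(n^{-2})=o(tW)+o(n^{-2}).
\]
For $(\beta,\tau)=(\LS/(1-\alpha),\wh\tau)$ we have $t\leq C|\alpha-\alpha_*|+O_{\p}(n^{-1/2})$. Uniformly in $|\alpha-\alpha_*|\leq2\ell^{-2}$, the right side of \eqref{eq:ee} thus equals
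\begin{equation}\label{eq:rhs}
\alpha_*\,\nu w+(1-\alpha_*)Nw+(1+o_{\p}(1))(\alpha-\alpha_*)W+o_{\p}(r_nW).
\end{equation}
Moreover, \eqref{eq:band} and \eqref{eq:wclose} yield
\[
(1-\alpha_*)|Pw-Nw|\leq(1-\alpha_*)\eta\,Nw\sim r_n(W_0-V_0).
\]
Recall that $r_n=o(\ell^{-2})$ and $\wt\alpha-\alpha_*=o_{\p}(\ell^{-2})$. By the intermediate value theorem, \eqref{eq:ee} has a solution in the prescribed interval with probability tending to one. Equating \eqref{eq:lhs} and \eqref{eq:rhs}, and using $\sqrt{\alpha_*/n}\sim r_n\sqrt{V_0}/z$, we find that every such solution satisfies
\[
\frac{\wh\alpha-\alpha_*}{r_n}=\frac{\sqrt{VV_0}}{W}\cdot\frac{Z_n}z+b_n,\qquad|b_n|\leq\frac{W_0-V_0}{W}+o_{\p}(1).
\]
On $\cG_\eta$, the two ratios are $\frac{2R}{1+R}+o(1)$ and $\frac{1-R}{1+R}+o(1)$ by Lemma \ref{lem:tail}. They add up to one, so $\pm(\wh\alpha-\alpha_*)>r_n$ implies $\pm Z_n>z-o_{\p}(1)$. On $\cF_\eta$, each ratio grows by a factor of at most $\sqrt{1+\eta}/(1-\eta)$. Finally, \eqref{eq:LS}, \eqref{eq:plugin} and $\sqrt n\,r_n\to\infty$ give $\wh T-T(\theta^*)=\pm c_T(\wh\alpha-\alpha_*)+o_{\p}(r_n)$, with the minus sign for $T=\sigma^2$. \qed

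\section{Proof of Theorem \ref{theo:bounded}}

Let $m_-$ and $m_+$ be the minimum and maximum of $\x^\T\beta_0$ on the support of $\mu$. Then $D=m_+-m_->0$.

(i) Let $P_-$ have design $\mu$, parameters $(\beta_0,\sigma_0^2)$ and exactly Gaussian errors. Let $\nu$ be the product of its marginals, and let $K=dP_-/d\nu$. For $t,t'\in[m_-,m_+]$ we have $\phi_{\sigma_0}(y-t)/\phi_{\sigma_0}(y-t')\leq Ce^{D|y|/\sigma_0^2}$. Hence
\begin{equation}\label{eq:Kbound}
\max(K,1/K)\leq Ce^{D|y|/\sigma_0^2},
\end{equation}
and in particular $K\in L^2(\nu)$. Put
\[
\delta=t_n(2\xi/3),\qquad\wt P_+=(1-\delta)P_-+\delta\nu,\qquad\alpha_+=\alpha_0,\qquad\alpha_-=\alpha_0+(1-\alpha_0)\delta .
\]
Proposition \ref{prop:reduction}, with $h=1$ and $\zeta=0$, gives $\TV(\mathbb M_n(\wt P_+,\alpha_+),\mathbb M_n(P_-,\alpha_-))\to0$.

The law $\wt P_+$ has a linear regression function with parameter $\beta_+=(1-\delta)\beta_0$, and its error variance is $\sigma_+^2=\sigma_0^2+(2\delta-\delta^2)\nn{\beta_0}_2^2$. Let $N_+$ be the law with design $\mu$, these parameters and Gaussian errors. Put $\eps=(y-\x^\T\beta_+)/\sigma_+$, $b=d\wt P_+/dN_+-1$, and
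\[
\Omega=\big\{|y|\leq(1+\xi/3)\,\sigma_0\sqrt{2\ell}\big\}.
\]
On $\Omega$, we have $dP_-/dN_+=1+O(\delta\ell)$, and $\delta/K\to0$ uniformly by \eqref{eq:Kbound}. Thus $\sup_\Omega|b|\to0$.

Under both $\wt P_+$ and $N_+$, the law of $y$ given $\x$ is a mixture of normal laws with bounded means and variance $\sigma_0^2+o(1)$. The functions $e_j(\x)=N_+[b\,1_{\Omega^c}\,\eps^j\,|\,\x]$, $j=0,1,2$, are therefore $o(1/n)$ uniformly in $\x$. Choose bounded functions $\chi_0,\chi_1,\chi_2$ with $\int\chi_j(t)\,t^i\phi(t)\,dt=1_{\{i=j\}}$ for $i,j\in\{0,1,2\}$; suitable quadratics on $[-1,1]$, extended by zero, will do. Define
\[
P_+=\Big(1+b\,1_\Omega+\sum_{j=0}^2e_j(\x)\chi_j(\eps)\Big)N_+ .
\]
This law has the same conditional moments of orders $0$, $1$ and $2$ as $\wt P_+$, and its density with respect to $N_+$ tends to one uniformly. Hence $P_+\in\cF_\eta(\mu)$ for large $n$, with parameters $(\beta_+,\sigma_+^2)$. Since $\TV(P_+,\wt P_+)=o(1/n)$, the distance between the two laws $\mathbb M_n(P_\pm,\alpha_\pm)$ tends to zero.

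Each target differs between the two by at least $c\delta$. Moreover, $\delta=o(\ell^{-2})$, while $t_n(\xi)$ and $n^{-1/2}$ are $o(\delta)$. The testing argument in Step 3 of the proof of Theorem \ref{theo:lower}, with the midpoint as threshold, gives (i).

(ii) Fix a small $\epsilon>0$ and put $\beta'=\LS/(1-\alpha_*)$. With probability tending to one, $\x^\T\beta'$ and $\x^\T\beta^*$ are within $\epsilon$ of $\x^\T\beta_0$ on the support of $\mu$. Let $u=(1-\epsilon)\sqrt{2\ell}$, and consider the corner $A=B\times J$ with
\[
B=\{\x^\T\beta'\geq m_+-2\epsilon\},\qquad J=(-\infty,\ m_-+2\epsilon-\sigma_*u] .
\]
Then $\mu(B)\geq\mu(\x^\T\beta_0\geq m_+-\epsilon)>0$, and $\x^\T\beta^*\geq m_+-4\epsilon$ for $\mu$-almost all $\x\in B$. By \eqref{eq:band},
\begin{align*}
P(y\in J)&\geq(1-\eta)\,\mu(\x^\T\beta_0\leq m_-+\epsilon)\,\Phi(-u),\\
P(y\in J\,|\,\x\in B)&\leq2\Phi\big(-u-(D-6\epsilon)/\sigma_*\big)\leq2\Phi(-u)\,e^{-u(D-6\epsilon)/\sigma_*}.
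\end{align*}
Thus $P(A)/\nu(A)\leq Ce^{-u(D-6\epsilon)/\sigma_*}$, and $n\nu(A)\geq n^{\epsilon}$ for large $n$. For small enough $\epsilon$, inequality \eqref{eq:oracle} gives $0\leq\wt\alpha-\alpha_*\leq t_n(-\xi/2)$ with probability tending to one. The statement for all three targets follows from \eqref{eq:LS} and \eqref{eq:plugin}. \qed

\end{document}
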